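\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Strong Convergence of Stochastic ADMM and Proximal Gradient Methods
without Tikhonov Regularization: A Sharp Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study whether first-order methods converge in norm for least-squares problems in
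$L^2$ with pointwise bounds and an $L^1$ penalty, when there is no Tikhonov term. We
prove that a stochastic ADMM, the proximal gradient method (including the projected
Landweber iteration) and FISTA all do so whenever the forward operator is smoothing of an
exact Sobolev order. No bang-bang, source or growth condition is imposed on the solution.
For sparse optimal control of an elliptic equation with random coefficient $a$, this gives
strong convergence as soon as $\E\|\nabla a\|_{L^\infty}^2<\infty$. The exponent $2$ is
sharp: we construct a coefficient with smooth realizations, and with all moments of order
less than $2$ finite, for which the three methods converge weakly but stay away from the
optimal control even in $L^1$. The example also shows that the Landweber iteration with a
nonnegativity constraint can fail to converge in norm.
\end{abstract}

\section{Introduction}

Let $D\subset\R^d$ be bounded and open, and let $U=L^2(D)$, with norm $\|\cdot\|$ and
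inner product $\ip{\cdot}{\cdot}$. This paper concerns the composite problem
\begin{equation}\label{eq:P}
\min_{u\in U_{ad}} J(u)=f(u)+g(u),\qquad
f(u)=\tfrac12\|Au-y_d\|^2,\qquad g(u)=\beta\|u\|_{L^1(D)}.
\end{equation}
Here $A$ is a bounded injective linear operator from $U$ into a Hilbert space $Y$,
$\beta\ge0$, and $U_{ad}=\{u: u_{\min}\le u\le u_{\max}\text{ a.e.}\}$ with constants
$-\infty\le u_{\min}<u_{\max}\le\infty$. We suppose that a solution $u^*$ exists, which is
automatic for finite bounds. It is unique. We write $J^*=J(u^*)$ and $L=\|A\|^2$.

The guiding example is sparse optimal control under uncertainty. In that example
$f(u)=\frac12\E\|S_\omega u-y_d\|^2$, and $S_\omega u\in H^1_0(D)$ solves
\begin{equation}\label{eq:state}
-\nabla\cdot\big(a(\cdot,\omega)\nabla S_\omega u\big)=u\quad\text{in }D,
\end{equation}
where the random field $a$ lies between two positive constants. Problem~\eqref{eq:P} also
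covers linear inverse problems with a nonnegativity constraint.

\subsection{Motivation}

Deng, Song, Wang and Yang \cite{DSWY} recently proposed a stochastic ADMM for such control
problems. When a Tikhonov term $\frac\alpha2\|u\|^2$ with $\alpha>0$ is added to $f$, they
prove that the controls converge strongly. When $\alpha=0$, they obtain rates for the
objective value and the feasibility violation, but no statement about the controls.

A rate for the objective does not close this gap. Since $A$ is compact, a control can
oscillate with amplitude of order one around $u^*$ and still have an almost optimal value.
Weak convergence allows exactly this behavior. After discretization the distinction
disappears, so the question has to be decided in function space: can the iterates keep
such oscillations forever, by moving them to finer and finer scales?

\subsection{Algorithmic framework}

The first method is that of \cite{DSWY}, with the parameters prescribed there for the
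general convex case.

\begin{algo}[Stochastic ADMM]\label{alg:admm}
Fix $\mu\in(0,1)$, $\rho>0$ and $\eta$ such that
$\kappa:=\eta-\frac{\mu\rho}{1-\mu}-L>0$. Start from $v_0=u_0\in U_{ad}$ and
$\lambda_0\in U$. For $k\ge0$, let $G_k$ be the mean of $m_k$ stochastic gradients of $f$
at $v_k$, and compute
\begin{align*}
s_{k+1}&=\argmin_{z\in U}\Big\{g(z)+\ip{\lambda_k}{z}+\tfrac\rho2\|z-v_k\|^2\Big\},\\
v_{k+1}&=\argmin_{u\in U_{ad}}\Big\{\ip{G_k-\lambda_k}{u}+\tfrac\rho2\|u-s_{k+1}\|^2
+\tfrac\eta2\|u-v_k\|^2\Big\},\\
\lambda_{k+1}&=\lambda_k-2\mu\rho\,(v_{k+1}-s_{k+1}).
\end{align*}
The outputs are $u_k=\frac1k\sum_{i=1}^kv_i$ and $z_k=\frac1k\sum_{i=1}^ks_i$.
\end{algo}

In \cite{DSWY} the multiplier is updated through
$\psi_{k+1}=\psi_k-\mu\rho(v_{k+1}-s_{k+1})$ and
$\lambda_{k+1}=\psi_{k+1}-\mu\rho(k+1)(u_{k+1}-z_{k+1})$. With $\psi_0=\lambda_0$ this gives
$\lambda_k=2\psi_k-\psi_0$, which is the recursion above.

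Our analysis applies equally to two classical methods.

\begin{algo}[Proximal gradient and FISTA]\label{alg:pg}
Fix $0<\gamma\le1/L$ and start from $v_0=u_0\in U_{ad}$. For $k\ge0$, compute
\begin{align*}
w_k&=(1-\theta_k^{-1})u_k+\theta_k^{-1}v_k,\\
u_{k+1}&=\argmin_{u\in U_{ad}}\Big\{g(u)+\ip{\nabla f(w_k)}{u}
+\tfrac1{2\gamma}\|u-w_k\|^2\Big\},\\
v_{k+1}&=v_k+\theta_k(u_{k+1}-w_k).
\end{align*}
The choice $\theta_k\equiv1$ is the proximal gradient method (PG), and for $\beta=0$ it is
the projected Landweber iteration. The choice $\theta_0=1$,
$\theta_{k+1}=\frac12(1+\sqrt{1+4\theta_k^2})$ is FISTA \cite{BT}.
\end{algo}

By ``the three methods'' we mean Algorithm~\ref{alg:admm}, PG and FISTA.

\subsection{Related works}

Eicke \cite{Eicke} proved weak convergence of the projected Landweber iteration. Its
convergence in norm has been discussed in the inverse problems literature since then; see
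\cite{PB,CW}. Without constraints the iteration converges strongly, and so does iterative
soft thresholding in the sequence space $\ell^2$ \cite{DDD}. In $L^2(D)$, weak convergence
implies strong convergence when the limit is an extreme point of a bounded box
\cite{Vis}. Error estimates for unregularized control problems usually assume such a
bang-bang structure, a source condition or a growth condition; see \cite{WW}, and
\cite{MW} for random PDEs. These are hypotheses on the unknown solution. One can also force
strong convergence by anchoring or by a vanishing Tikhonov term, but this changes the
method.

On the negative side, weak but not strong convergence was exhibited for nonexpansive maps
by Genel and Lindenstrauss \cite{GL}, for convex gradient flows by Baillon \cite{Bai}, and
for alternating projections by Hundal \cite{Hun}. Hundal's example can be read as a
projected Landweber iteration for a specially built cone (cf.\ \cite{CW}). Bauschke and
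Tung \cite{BTu} recently gave examples in which the Ces\`aro means fail as well. In these
examples the map, the function or the constraint set is designed for the purpose. We know
of no earlier example with a quadratic objective and constant pointwise bounds, and of none
that comes from an elliptic control problem. We do borrow from these works the idea of
turning slowly through consecutive coordinate planes. Our operator has infinite rank, so we
do not address the question of Bauschke and Borwein \cite{BB} on lattice cones and affine
subspaces of finite codimension.

\subsection{Our goals}

The first goal is a strong convergence theorem with no hypothesis on the structure of $u^*$.
Theorem~\ref{thm:main} provides one for the three methods, under a condition on $A$ alone.
The condition holds in particular if $\|Au\|$ is equivalent to a negative Sobolev norm of
$u$, which is the standard model of a mildly ill-posed problem. The convergence is in $L^2$
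for two-sided bounds, and in every $L^p$ with $p<2$ otherwise.

The proof rests on a separation of scales, in the spirit of compensated compactness
\cite{Mur}. Where neither the bounds nor the kink of $g$ act, the error is essentially an
accumulated gradient, and it therefore varies slowly below a certain length. The small
residual forces the same error to vary only below that length. Both can hold only if the
error tends to zero.

The second goal is to find the limit of this mechanism. For the control problem
\eqref{eq:state}, Theorems~\ref{thm:pde} and~\ref{thm:counter} show that
\[
\E\|\nabla a\|_{L^\infty}^q<\infty\ \text{ guarantees strong convergence}
\quad\Longleftrightarrow\quad q\ge2 .
\]
In particular, under the ellipticity assumption of \cite{DSWY} alone, their strong
convergence theorem does not extend to $\alpha=0$. It does extend for the coefficient used
in their experiments. Randomness is essential to the failure, since strong convergence
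holds for every deterministic coefficient, however rough.

\subsection{Organization}

Section~\ref{sec:conv} proves the general convergence theorem. Section~\ref{sec:pde}
applies it to the control problem and constructs the counterexample.
Section~\ref{sec:concl} concludes.

\section{Convergence analysis}\label{sec:conv}

\subsection{Preliminaries}

Let $p^*=\nabla f(u^*)$, and let $N_{U_{ad}}$ denote the normal cone. As $g$ is continuous,
we can fix
\[
b^*\in\partial g(u^*),\qquad q^*\in N_{U_{ad}}(u^*),\qquad p^*+b^*+q^*=0 .
\]
We put $\lambda^*=-b^*$. For $x\in D$ define
\[
R(x,t)=\beta|t|-\beta|u^*(x)|+p^*(x)(t-u^*(x))\quad\text{if }u_{\min}\le t\le u_{\max},
\]
and $R(x,t)=\infty$ otherwise. For a.e.\ $x$, the function $R(x,\cdot)$ is convex and
nonnegative, and it vanishes at $u^*(x)$. For $u\in U_{ad}$,
\begin{equation}\label{eq:gap}
J(u)-J^*=\tfrac12\|A(u-u^*)\|^2+\mathcal R(u),\qquad
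\mathcal R(u)=\int_DR(x,u(x))\,dx .
\end{equation}
The \emph{free set} is
\[
D_{\rm fr}=\bigcup_{\delta>0}D_\delta,\qquad
D_\delta=\{x: R(x,u^*(x)-\delta)=R(x,u^*(x)+\delta)=0\}.
\]
It is merely measurable. On this set the control can oscillate without increasing
$\mathcal R$.

\begin{assumption}\label{ass:A}
One of the following holds.
\begin{enumerate}
\item[(i)] There is $\sigma>0$ such that, for every open $D'\Subset D$ and some $C=C(D')$,
\begin{equation}\label{eq:smooth}
\|A^*y\|_{H^\sigma(D')}\le C\|y\|,\qquad
|\ip{u}{\varphi}|\le C\|Au\|\,\|\varphi\|_{H^\sigma(\R^d)}
\end{equation}
for all $y\in Y$, $u\in U$ and $\varphi\in C_c^\infty(D')$.
\item[(ii)] $A:U\to U$ is the solution operator of \eqref{eq:state} for one measurable
coefficient lying between two positive constants.
\end{enumerate}
\end{assumption}

\begin{remark}
By duality, (i) holds if $\|Au\|$ is equivalent to the $H^{-\sigma}(\R^d)$ norm of the zero
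extension of $u$. An example is the Radon transform on a ball in $\R^d$, $d\ge2$, with
$\sigma=(d-1)/2$ \cite[Section II.5]{Nat}.
\end{remark}

Let $\zeta_k=G_k-\nabla f(v_k)$, and let $\mathcal F_k$ be generated by the samples drawn
before iteration $k$. As in \cite{DSWY}, Algorithm~\ref{alg:admm} is always run under the
following condition.

\begin{assumption}\label{ass:noise}
$\E[\zeta_k|\mathcal F_k]=0$, $\ \E[\|\zeta_k\|^2|\mathcal F_k]\le\varrho^2/m_k$, and
$\sum_k1/m_k<\infty$.
\end{assumption}

To treat the methods together, for Algorithm~\ref{alg:admm} we set $w_k=v_k$ and
\[
\gamma_k=\gamma=\frac1{\rho+\eta},\quad
c_k=\frac{\gamma\|\lambda_k-\lambda^*\|^2}{2\mu\rho},\quad
\cN_k(\hat u)=\frac{2\gamma}\kappa\|\zeta_k\|^2-2\gamma\ip{\zeta_k}{v_k-\hat u},\quad
\cN=\frac{2\gamma\varrho^2}{\kappa}\sum_k\frac1{m_k}.
\]
For Algorithm~\ref{alg:pg} we set $\theta_{-1}=0$ and
\[
\gamma_k=\gamma\theta_k,\qquad c_k=2\gamma\theta_{k-1}^2(J(u_k)-J^*),\qquad
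\zeta_k=0,\qquad \cN_k=\cN=0 .
\]
In all cases, $\sum_{k<K}\E\,\cN_k(\hat u_k)\le\cN$ for every $K$ and all deterministic
$\hat u_k$.

The next lemma contains the usual one-step estimates (cf.\ \cite{BT,DSWY}). The additional
information is the $L^1$ term in \eqref{eq:diss}.

\begin{lemma}\label{lem:one}
For each of the three methods there are $d_k\in U$ such that, for all $\hat u\in U_{ad}$
and $\delta>0$,
\begin{gather}
v_{k+1}=v_k-\gamma_k\big(A^*A(w_k-u^*)+d_k+\zeta_k\big),\label{eq:rec}\\
\|v_{k+1}-\hat u\|^2+c_{k+1}\le\|v_k-\hat u\|^2+c_k+2\gamma_k(J(\hat u)-J^*)
+\cN_k(\hat u),\label{eq:comp}\\
\begin{aligned}
\|v_{k+1}-u^*\|^2+c_{k+1}+\gamma_k\|A(w_k-u^*)\|^2&+2\delta\gamma_k\|d_k\|_{L^1(D_\delta)}\\
&\le\|v_k-u^*\|^2+c_k+\cN_k(u^*).
\end{aligned}\label{eq:diss}
\end{gather}
\end{lemma}

\begin{proof}
\emph{Algorithm~\ref{alg:admm}.} Write $\Delta_k=v_{k+1}-v_k$ and $r_k=v_{k+1}-s_{k+1}$.
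The optimality conditions of the subproblems provide $b_k\in\partial g(s_{k+1})$ and
$q_k\in N_{U_{ad}}(v_{k+1})$ with
\begin{equation}\label{eq:opt}
b_k+\lambda_k+\rho(\Delta_k-r_k)=0,\qquad q_k+G_k-\lambda_k+\rho r_k+\eta\Delta_k=0 .
\end{equation}
Put $\tilde b_k=b_k-b^*$ and $\tilde q_k=q_k-q^*$. Adding the two equations gives
\eqref{eq:rec} with $d_k=\tilde b_k+\tilde q_k$. Hence
\[
\|v_{k+1}-\hat u\|^2=\|v_k-\hat u\|^2-\|\Delta_k\|^2
-2\gamma\ip{A^*A(v_k-u^*)+\zeta_k}{v_{k+1}-\hat u}
-2\gamma\ip{\tilde b_k}{r_k}-2\gamma M_k(\hat u),
\]
where $M_k(\hat u)=\ip{\tilde b_k}{s_{k+1}-\hat u}+\ip{\tilde q_k}{v_{k+1}-\hat u}$.
The first equation in \eqref{eq:opt}, the multiplier update and Young's inequality yield
\begin{align*}
2\gamma\ip{\tilde b_k}{r_k}
&=c_{k+1}-c_k+2\gamma\rho(1-\mu)\|r_k\|^2-2\gamma\rho\ip{\Delta_k}{r_k}\\
&\ge c_{k+1}-c_k+\gamma\rho(1-\mu)\|r_k\|^2-\tfrac{\gamma\rho}{1-\mu}\|\Delta_k\|^2 .
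\end{align*}
Expanding squares gives
\[
2\ip{A(v_k-u^*)}{A(v_{k+1}-\hat u)}
\ge\|A(v_k-\hat u)\|^2-\|A(\hat u-u^*)\|^2-L\|\Delta_k\|^2 .
\]
We also have
$-2\ip{\zeta_k}{\Delta_k}\le\frac\kappa2\|\Delta_k\|^2+\frac2\kappa\|\zeta_k\|^2$ and
$1-\frac{\gamma\rho}{1-\mu}-\gamma L=\gamma\kappa$. Altogether,
\begin{equation}\label{eq:admm}
\begin{aligned}
\|v_{k+1}-\hat u\|^2&+c_{k+1}+\gamma\|A(v_k-\hat u)\|^2+2\gamma M_k(\hat u)
+\gamma\rho(1-\mu)\|r_k\|^2+\tfrac{\gamma\kappa}2\|\Delta_k\|^2\\
&\le\|v_k-\hat u\|^2+c_k+\gamma\|A(\hat u-u^*)\|^2+\cN_k(\hat u).
\end{aligned}
\end{equation}
The subgradient inequalities for $b_k$ and $q_k$ give
\begin{equation}\label{eq:M}
M_k(\hat u)+\mathcal R(\hat u)\ge
\big[g(s_{k+1})-g(u^*)-\ip{b^*}{s_{k+1}-u^*}\big]-\ip{q^*}{v_{k+1}-u^*}\ge0 .
\end{equation}
Together with \eqref{eq:gap}, this proves \eqref{eq:comp}.

By monotonicity, both integrands in $M_k(u^*)$ are nonnegative. For $x\in D_\delta$, the
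interval $[u^*(x)-\delta,u^*(x)+\delta]$ is admissible and $\beta|\cdot|$ is affine on it.
So at such a point $\tilde b_k=0$ unless $|s_{k+1}-u^*|\ge\delta$, and $\tilde q_k=0$
unless $|v_{k+1}-u^*|\ge\delta$. Thus $M_k(u^*)\ge\delta\|d_k\|_{L^1(D_\delta)}$, which
proves \eqref{eq:diss}.

\emph{Algorithm~\ref{alg:pg}.} The optimality condition reads
$u_{k+1}=w_k-\gamma\mathcal G_k$, where $\mathcal G_k=A^*A(w_k-u^*)+d_k$ and
$d_k\in\partial\mathcal R(u_{k+1})$. This gives \eqref{eq:rec}. Expanding \eqref{eq:gap}
and using $\gamma L\le1$, we get
\[
J(u_{k+1})+B_k(\hat u)\le J(\hat u)+\ip{\mathcal G_k}{w_k-\hat u}
-\tfrac\gamma2\|\mathcal G_k\|^2,
\]
where
\[
B_k(\hat u)=\tfrac12\|A(w_k-\hat u)\|^2
+\big[\mathcal R(\hat u)-\mathcal R(u_{k+1})-\ip{d_k}{\hat u-u_{k+1}}\big]\ge0 .
\]
Add $\theta_k-1$ times the same inequality with $\hat u=u_k$, and multiply by
$2\gamma_k$. Since $\theta_kw_k-(\theta_k-1)u_k=v_k$ and
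$\theta_k(\theta_k-1)\le\theta_{k-1}^2$, we obtain \eqref{eq:comp} with the extra term
$2\gamma_kB_k(\hat u)$ on its left side. For $\hat u=u^*$, the bracket in $B_k$ has the
nonnegative integrand $d_k(u_{k+1}-u^*)-R(\cdot,u_{k+1})$. On $D_\delta$, the subgradient
inequality tested at $u^*\pm\delta$ shows that this integrand is at least $\delta|d_k|$.
This proves \eqref{eq:diss}.
\end{proof}

We will also use the averages
\begin{equation}\label{eq:avg}
\Gamma_k=\sum_{i<k}\gamma_i,\qquad \bar u_k=\frac1{\Gamma_k}\sum_{i<k}\gamma_iv_{i+1}.
\end{equation}
For Algorithm~\ref{alg:admm} we have $\bar u_k=u_k$. The same holds for FISTA, because
$\Gamma_k=\gamma\theta_{k-1}^2$ and $\theta_k^2u_{k+1}=\theta_{k-1}^2u_k+\theta_kv_{k+1}$.
For PG we have $u_k=v_k=w_k$. In all cases $\bar u_k\in U_{ad}$, $\Gamma_k\to\infty$, and
$\Gamma_{k+1}\le3\Gamma_k$ for $k\ge1$. Moreover,
\begin{equation}\label{eq:res}
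\Gamma_k\|A(\bar u_k-u^*)\|^2\le
\begin{cases}
c_k&\text{for FISTA, by \eqref{eq:gap}},\\
\sum_{i\ge0}\gamma_i\|A(w_i-u^*)\|^2&\text{otherwise, by convexity}.
\end{cases}
\end{equation}
Summing \eqref{eq:diss} therefore gives
\begin{equation}\label{eq:apriori}
\max\big\{\E\|v_k-u^*\|^2,\ \Gamma_k\E\|A(\bar u_k-u^*)\|^2\big\}
\le\|u_0-u^*\|^2+c_0+\cN .
\end{equation}
Assumption~\ref{ass:A} has not been used so far.

\subsection{A compactness principle}

The following statement does not refer to any algorithm.

\begin{proposition}\label{prop:cc}
Let Assumption~\ref{ass:A} hold. Let $u^*+e_k\in U_{ad}$ be a bounded sequence with
$J(u^*+e_k)\to J^*$. Suppose that there are $y_k\in Y$ such that
\begin{equation}\label{eq:cc}
\|y_k\|\,\|Ae_k\|\to0\qquad\text{and}\qquad
e_k+A^*y_k\ \text{ converges in measure on }D_{\rm fr}.
\end{equation}
Then $e_k\to0$ in $L^1(D)$.
\end{proposition}

\begin{proof}
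By \eqref{eq:gap}, $Ae_k\to0$. Since $A$ is injective, $e_k\rightharpoonup0$. For sequences
bounded in $L^2$, convergence in measure and convergence in $L^1$ are equivalent.

\emph{Step 1: outside the free set.} For $x\notin D_{\rm fr}$, the value $u^*(x)$ is an
endpoint of the interval $\{R(x,\cdot)=0\}$. Let $D^+$ be the set where it is the right
endpoint. For $t>0$, the function $R(\cdot,u^*+t)$ is positive on $D^+$, and its integral
over $D^+\cap\{e_k\ge t\}$ is at most $\mathcal R(u^*+e_k)\to0$. So the positive part of
$e_k$ tends to zero in measure on $D^+$, hence in $L^1(D^+)$. As $\int_{D^+}e_k\to0$, the
negative part does too. Left endpoints are symmetric. Thus $e_k\to0$ in
$L^1(D\setminus D_{\rm fr})$.

\emph{Step 2: the free set, under (i).} Let $w$ be the limit in \eqref{eq:cc}. Every
subsequence satisfies the hypotheses, so it suffices to prove the claim along one
subsequence. We may therefore assume that $e_k\ne0$ and that $e_k+A^*y_k\to w$ a.e.\ on
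$D_{\rm fr}$. By the theorems of Egorov and Lusin, $D_{\rm fr}$ is exhausted in measure by
compact sets $K$ on which this convergence is uniform and $w$ is continuous. Fix such a
set, and an open $D'$ with $K\subset D'\Subset D$. We show that $e_k\to0$ in $L^1(K)$.

Define a length $h_k$ by $h_k^{2\sigma}=\|Ae_k\|/(1+\|y_k\|)$. Then
\begin{equation}\label{eq:scale}
h_k\to0,\qquad h_k^\sigma\|y_k\|\to0,\qquad h_k^{-\sigma}\|Ae_k\|\to0 .
\end{equation}
Consider the cubes of a grid of width $h_k$ that meet $K$. For large $k$ they lie in $D'$.
On each such cube $Q$, a function $\psi\in H^\sigma(Q)$ is within
$Ch_k^\sigma|\psi|_{H^\sigma(Q)}$, in $L^2(Q)$, of a polynomial of degree less than
$\sigma$ (the Bramble--Hilbert lemma; see \cite{DS} for fractional $\sigma$). Apply this to
$A^*y_k$, sum the squared errors over the cubes, and approximate $w$ by a constant on each
$Q\cap K$. By \eqref{eq:smooth} and \eqref{eq:scale}, we obtain piecewise polynomials
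$P_k$ of degree less than $\sigma$ with
\begin{equation}\label{eq:poly}
\|e_k-P_k\|_{L^2(K)}\to0 .
\end{equation}

Fix $\varepsilon>0$. Let $W_k$ be the union of the cubes with
$|Q\setminus K|\le\varepsilon|Q|$. Since $K$ is compact,
\begin{equation}\label{eq:bad}
|K\setminus W_k|\le\varepsilon^{-1}
\big|\{x\notin K:\operatorname{dist}(x,K)\le\sqrt d\,h_k\}\big|\to0 .
\end{equation}
Take a nonzero $\chi\in C_c^\infty((0,1)^d)$ with $0\le\chi\le1$. On each cube of $W_k$,
let $\varphi_k$ be $P_k$ times the rescaled copy of $\chi$. Let $\varphi_k=0$ elsewhere,
and put $\nu_k=\|P_k\|_{L^2(W_k)}$. All norms on polynomials of bounded degree are
equivalent. By scaling, there are $c,C>0$ independent of $k$ and $\varepsilon$ with
\[
\int_{W_k}P_k\varphi_k\ge c\nu_k^2,\qquad
\|P_k\|_{L^2(W_k\setminus K)}^2\le C\varepsilon\nu_k^2,\qquad
\|\varphi_k\|_{H^\sigma(\R^d)}\le Ch_k^{-\sigma}\nu_k .
\]
For fractional $\sigma$, the last bound follows by interpolation between integer orders.
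Write $P_k=e_k+(P_k-e_k)$, and split the second term between $K$ and its complement. The
second inequality in \eqref{eq:smooth} gives
\[
c\nu_k^2\le\Big(Ch_k^{-\sigma}\|Ae_k\|+\|P_k-e_k\|_{L^2(K)}
+C\sqrt\varepsilon\,\|e_k\|\Big)\nu_k+C\varepsilon\nu_k^2 .
\]
For small $\varepsilon$, we conclude that $\limsup_k\nu_k\le C\sqrt\varepsilon$. With
\eqref{eq:poly} and \eqref{eq:bad}, this yields
$\limsup_k\|e_k\|_{L^1(K)}\le C\sqrt\varepsilon$. Now let $\varepsilon\to0$.

\emph{Step 3: the free set, under (ii).} Here $A=A^*$. Let $T=\arctan$ and
$\psi_k=Ay_k\in H_0^1(D)$. Since $0<T'\le1$, the weak form of \eqref{eq:state} gives
\[
|\ip{e_k}{T(\psi_k)}|^2=\Big|\int_Da\nabla Ae_k\cdot\nabla T(\psi_k)\Big|^2
\le\ip{e_k}{Ae_k}\ip{y_k}{T(\psi_k)}\le C\|Ae_k\|\|y_k\|\to0 .
\]
By Step~1 and \eqref{eq:cc}, it follows that $\int_{D_{\rm fr}}e_kT(w-e_k)\to0$. Weak
convergence gives $\int_{D_{\rm fr}}e_kT(w)\to0$. Hence
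\[
\int_{D_{\rm fr}}e_k\big(T(w)-T(w-e_k)\big)\,dx\to0 .
\]
Since $T$ is strictly increasing, $e_k\to0$ in measure on $D_{\rm fr}$.
\end{proof}

\subsection{Strong convergence in the general convex case}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass:A} hold. For each of the three methods, almost surely,
\[
u_k\to u^*\quad\text{in }L^p(D)\text{ for all }1\le p<2 .
\]
If both bounds are finite, this holds for all $p<\infty$, and in particular in $U$.

For Algorithm~\ref{alg:admm}, also $\|u_k-z_k\|\to0$ almost surely. If
$-\infty<u_{\min}<0<u_{\max}<\infty$, then its unaveraged iterates satisfy
$(v_k,s_k,\lambda_k)\to(u^*,u^*,\lambda^*)$ in $U^3$ almost surely.
\end{theorem}

\begin{proof}
By \eqref{eq:diss} and the supermartingale convergence theorem, almost surely
$\|v_k-u^*\|^2+c_k$ converges and
\begin{equation}\label{eq:sums}
\sum_k\gamma_k\|A(w_k-u^*)\|^2<\infty,\qquad
\sum_k\gamma_k\|d_k\|_{L^1(D_\delta)}<\infty\quad\text{for all }\delta>0 .
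\end{equation}
The martingale $\sum_k\gamma_k\zeta_k$ is bounded in mean square, so it converges in $U$
almost surely. For Algorithm~\ref{alg:admm}, \eqref{eq:admm} shows in addition that
$M_k(u^*)$, $r_k$ and $\Delta_k$ tend to zero almost surely. We argue on the event where
all of this holds.

For Algorithm~\ref{alg:pg}, we have $J(u_k)-J^*\le\|u_0-u^*\|^2/(2\Gamma_k)$ \cite{BT}.
For Algorithm~\ref{alg:admm}, \eqref{eq:M} gives
$\mathcal R(v_{k+1})\le M_k(u^*)+2\beta|D|^{1/2}\|r_k\|\to0$. Hence $J(v_k)\to J^*$, and
$J(u_k)\to J^*$ by convexity. Using also \eqref{eq:res}, we see that for all three methods
$u_k$ is a bounded minimizing sequence with
\begin{equation}\label{eq:bigO}
\|A(u_k-u^*)\|=O(\Gamma_k^{-1/2}).
\end{equation}

Let $y_k=\sum_{i<k}\gamma_iA(w_i-u^*)$. For $j<k$, the Cauchy--Schwarz inequality gives
\[
\|y_k\|\le\|y_j\|+\Gamma_k^{1/2}\Big(\sum_{i\ge j}\gamma_i\|A(w_i-u^*)\|^2\Big)^{1/2},
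\]
so $\|y_k\|=o(\Gamma_k^{1/2})$. Summing \eqref{eq:rec}, we get
\[
v_k+A^*y_k=v_0-\sum_{i<k}\gamma_id_i-\sum_{i<k}\gamma_i\zeta_i .
\]
By \eqref{eq:sums}, the right side converges in $L^1(D_\delta)$ for every $\delta>0$.

Let $\bar y_k$ be the average of $y_1,\dots,y_k$ with the weights in \eqref{eq:avg}. Then
$\|\bar y_k\|=o(\Gamma_k^{1/2})$, and $\bar u_k+A^*\bar y_k$ also converges in every
$L^1(D_\delta)$. In view of \eqref{eq:bigO}, condition \eqref{eq:cc} holds for
$e_k=u_k-u^*$, with $y_k$ for PG and with $\bar y_k$ for the other two methods.
Proposition~\ref{prop:cc} gives convergence in $L^1$. Interpolation with the $L^2$ bound,
or with the $L^\infty$ bound, gives the stated range of $p$. Moreover, $r_k\to0$ implies
$\|u_k-z_k\|\to0$.

It remains to treat the unaveraged iterates. On $\{|u^*|\ge\delta\}$ we have
$\tilde b_k(s_{k+1}-u^*)\ge\delta|\tilde b_k|$. On $\{u^*=0\}$ we have
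$\tilde q_k(v_{k+1}-u^*)\ge\min\{-u_{\min},u_{\max}\}|\tilde q_k|$. Further,
$M_k(u^*)\to0$, and $\tilde b_k+\tilde q_k\to0$ in $U$ by \eqref{eq:rec}. Hence
$\tilde b_k\to0$ in measure on $D$, and then in $U$ because $|\tilde b_k|\le2\beta$. By
\eqref{eq:opt}, $\lambda_k\to\lambda^*$. Thus $c_k\to0$, and $\|v_k-u^*\|$ has a limit.

By \eqref{eq:sums}, $\|A(v_k-u^*)\|\le k^{-1/2}$ for infinitely many $k$.
Proposition~\ref{prop:cc} applies to $v_k-u^*$ along these indices. As the bounds are
finite, the limit of $\|v_k-u^*\|$ is zero. Finally, $s_{k+1}=v_{k+1}-r_k\to u^*$.
\end{proof}

\begin{remark}
Early stopping of the projected Landweber iteration is therefore a regularization method in
the norms of Theorem~\ref{thm:main}. Let $u_k^\epsilon$ be the PG iterates for data within
$\epsilon$ of $y_d$. Nonexpansiveness of the proximal map and $\gamma L\le1$ give
$\|u_{k+1}^\epsilon-u_{k+1}\|^2\le\|u_k^\epsilon-u_k\|^2+\gamma\epsilon^2$. So
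$u^\epsilon_{k(\epsilon)}\to u^*$ as $\epsilon\to0$ whenever $k(\epsilon)\to\infty$ and
$\epsilon^2k(\epsilon)\to0$.
\end{remark}

\section{Application to PDE-constrained optimization under uncertainty}\label{sec:pde}

\subsection{Elliptic optimal control problem}

For $y_d\in L^2(D)$ and $S_\omega$ as in \eqref{eq:state}, consider
\begin{equation}\label{eq:ocp}
\min_{u\in U_{ad}}\ \tfrac12\E\|S_\omega u-y_d\|^2+\beta\|u\|_{L^1(D)} .
\end{equation}
This is \eqref{eq:P} with $Y=L^2(\Omega;L^2(D))$ and $(Au)(\omega)=S_\omega u$. The adjoint
is $A^*y=\E[S_\omega y(\omega)]$. For finite bounds, the stochastic gradients
$S_\omega(S_\omega u-y_d)$ are uniformly bounded on $U_{ad}$. Assumption~\ref{ass:noise}
then holds for independent samples with $\sum_k1/m_k<\infty$.

\begin{theorem}\label{thm:pde}
Let $u_{\min}$ and $u_{\max}$ be finite. Suppose that
$\E\|\nabla a\|_{L^\infty(D)}^2<\infty$, or that $a$ is deterministic. Then all conclusions
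of Theorem~\ref{thm:main} hold for \eqref{eq:ocp}, for every $y_d\in L^2(D)$ and
$\beta\ge0$. In particular, Algorithm~\ref{alg:admm} satisfies
\[
\lim_{k\to\infty}\E\|u_k-u^*\|=0\qquad\text{and}\qquad\lim_{k\to\infty}\E\|z_k-u^*\|=0 .
\]
\end{theorem}

\begin{proof}
A deterministic coefficient is case (ii) of Assumption~\ref{ass:A}. Otherwise put
$\Lambda(\omega)=1+\|\nabla a(\cdot,\omega)\|_{L^\infty}$. We have
$-\Delta S_\omega y=(y+\nabla a\cdot\nabla S_\omega y)/a$. The energy estimate and interior
regularity for the Laplacian give
$\|S_\omega y\|_{H^2(D')}\le C\Lambda(\omega)\|y\|$. For $\varphi\in C_c^\infty(D')$,
\[
|\ip{u}{\varphi}|=|\ip{S_\omega u}{\nabla\cdot(a\nabla\varphi)}|
\le C\Lambda(\omega)\|S_\omega u\|\,\|\varphi\|_{H^2}.
\]
Take expectations in both estimates, and use the Cauchy--Schwarz inequality with
$\E\Lambda^2<\infty$. This gives \eqref{eq:smooth} with $\sigma=2$. The limits in
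expectation follow from dominated convergence and from $\sum_k\E\|r_k\|^2<\infty$, which is
a consequence of \eqref{eq:admm}.
\end{proof}

\subsection{Sharpness of the moment condition}

\begin{theorem}\label{thm:counter}
Let $D=(-1,2)$, $\beta\ge0$ and $-\infty\le u_{\min}\le0<u_{\max}<\infty$. There exist a
random coefficient $a$, a target $y_d\in L^2(D)$ and a control $\hat u\in U_{ad}$ with the
following properties.
\begin{enumerate}
\item[(a)] The coefficient has countably many realizations. They belong to
$C^\infty(\overline D)$, satisfy $\frac12<a<2$, and
\[
\E\|a'\|_{L^\infty}^q<\infty\ \text{ for all }0<q<2,\qquad
\sup_\omega\|a(\cdot,\omega)\|_{C^{0,s}(\overline D)}<\infty\ \text{ for all }0<s<1 .
\]
\item[(b)] Apply any of the three methods to \eqref{eq:ocp}, with any admissible
parameters. If
\begin{equation}\label{eq:start}
\|u_0-\hat u\|^2+c_0+\cN\le(u_{\max}/40)^2,
\end{equation}
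then $\ \liminf_{k\to\infty}\E\|u_k-u^*\|_{L^1(D)}\ge u_{\max}/40$.
\end{enumerate}
\end{theorem}

For PG and FISTA we have $c_0=\cN=0$, so \eqref{eq:start} only asks that $u_0$ lie in a
fixed ball. For Algorithm~\ref{alg:admm} it also asks that the batches be large and that
$\lambda_0$ be close to $\lambda^*$, which is $0$ when $\beta=0$. The failure is thus not
caused by sampling noise. The iterates still converge weakly to $u^*$, since they form a
bounded minimizing sequence.

The idea is as follows. Each rare realization of $a$ penalizes one linear functional of the
error. We place $u^*$ at its upper bound on the gaps of a Cantor set of positive measure.
The control in these gaps acts as a slack variable, which turns each penalized equation
into an inequality. The inequalities are enforced one after another, on widely separated
time scales. Each one rotates the error slightly toward a finer oscillation.

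Below, $N\ge15$ is a large integer. The constants $C$ and those implied by $O(\cdot)$
depend at most on $u_{\max}$.

\subsubsection{Oscillating patterns}

Start from $[0,1]$ at level $0$. From each of the $2^m$ intervals of level $m$, remove a
central open gap of length $2^{-m}(m+2)^{-2}$. The remaining Cantor set $\cC$ has measure
$2-\pi^2/6\in(0.35,0.36)$. Put $Z=[0,1]\setminus\cC$. We call the intervals of level $n^4$
the \emph{$n$-cells}. They are congruent and have length at most $2^{-n^4}$.

Each $n$-cell contains four intervals of level $n^4+2$. Give them the signs $+,-,-,+$. Let
$\psi_n$ equal these signs on $\cC$ and vanish off $\cC$. The $\psi_n$ are pairwise
orthogonal, and $\|\psi_n\|^2=|\cC|$.

We also need a smooth version $\Psi_n$, a signed sum of translates of one cutoff function
with values in $[0,1]$. It equals the same signs on the whole of each interval of level
$n^4+2$. It vanishes once the distance from these intervals reaches a quarter of the
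shortest gap between them. The part of its support outside $\cC$ has measure $O(n^{-4})$,
so
\begin{equation}\label{eq:Psi}
\|\Psi_n-\psi_n\|\le Cn^{-2}.
\end{equation}

The construction is indexed by
\[
\mathcal T=\{n+l/n^2:\ n\ge N,\ 0\le l<n^2\}.
\]
For $t,t'\in\mathcal T$ we always write $n=\lfloor t\rfloor$ and $n'=\lfloor t'\rfloor$. The
successor and predecessor of $t$ are $t^+$ and $t^-$. With $\vartheta_t=\frac\pi2(t-n)$, set
\[
\xi_t=\cos\vartheta_t\,\psi_n+\sin\vartheta_t\,\psi_{n+1},\qquad
\xi_t^\perp=-\sin\vartheta_t\,\psi_n+\cos\vartheta_t\,\psi_{n+1}.
\]
For $t'\le t$, the number $\ip{\xi_{t'}^\perp}{\xi_t}/|\cC|$ equals
$\sin(\vartheta_t-\vartheta_{t'})$ if $n'=n$, equals $\cos\vartheta_{t'}\cos\vartheta_t$ if
$n'=n-1$, and is $0$ otherwise. In particular, it is nonnegative.

Next come the slack functions. Divide the middle half of the central gap of each $n$-cell
into $2n^2$ equal intervals. Group them into $n^2$ pairs that are symmetric about the
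center of the cell. For $t=n+l/n^2$, let $\phi_t$ consist of a rescaled copy of one fixed
even smooth bump, with values in $[0,1]$, on both intervals of the $l$th pair in every
$n$-cell. The $\phi_t$ have disjoint supports in $Z$, and $\|\phi_t\|^2\ge n^{-10}/C$. Put
\[
\tilde\phi_t=\phi_t-\frac{\int\phi_t}{|\cC|}\,\mathbf 1_{\cC}.
\]
On each $n$-cell, $\tilde\phi_t$ is symmetric about the center and has mean zero.
Furthermore,
\begin{equation}\label{eq:orth}
\ip{\Psi_m}{\tilde\phi_t}=0\quad\text{for all }m\ge N .
\end{equation}
Indeed, for $m<n$ the function $\Psi_m$ is constant on each $n$-cell. For $m\ge n$ it
vanishes on the support of $\phi_t$ and has zero integral over $\cC$.

Finally, define
\[
E_t=-\sin\vartheta_t\,\Psi_n+\cos\vartheta_t\,\Psi_{n+1}-\frac{n^6}{\|\phi_t\|^2}\,\phi_t,
\qquad
X_t=\xi_t+\sum_{t'\le t}(n')^{-6}\ip{\xi_{t'}^\perp}{\xi_t}\,\tilde\phi_{t'} .
\]
Then $E_t\in C_c^\infty((-\frac12,\frac32))$. The widths of the cutoffs and bumps give
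\begin{equation}\label{eq:Ebound}
\|E_t\|_{L^\infty}\le Cn^{16},\qquad
\|E_t^{(j)}\|_{L^\infty}\le2^{jn^4+O(n^3)}\quad(j=1,2).
\end{equation}

\begin{lemma}\label{lem:pattern}
For every $t\in\mathcal T$ the following hold.
\begin{enumerate}
\item[(a)] $X_t\ge0$ on $Z$, and $\|X_t-\xi_t\|_{L^\infty}\le Cn^{-4}$.
\item[(b)] $X_t$ vanishes outside the $(n-1)$-cells. On each of them it is orthogonal to
$1$, to $x$, and to $E_{t'}$ for all $t'\le t$.
\item[(c)] If $e\in U$ and $e\ge0$ on $Z$, then
$\ip{e}{X_{t^+}-X_t}\ge-|\ip{e}{E_t}|-Cn^{-4}\|e\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The sum defining $X_t$ has at most $2n^2$ nonzero terms, all with $n'\in\{n-1,n\}$.
Their coefficients are nonnegative and $O(n^{-6})$.

(b) Every term of $X_t$ vanishes outside the $(n-1)$-cells. On each such cell $Q$ it is
symmetric and has mean zero, so it is orthogonal to $1$ and $x$. The restriction of $X_t$
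to $Q$ is the same for all $Q$, up to translation. The restriction of $E_{t'}$ is the same
up to translation and an additive constant. So $\int_QE_{t'}X_t$ does not depend on $Q$. By
\eqref{eq:orth} and the disjointness of supports, the sum of these integrals is
\[
\ip{E_{t'}}{X_t}=\ip{\xi^\perp_{t'}}{\xi_t}
-\frac{(n')^6}{\|\phi_{t'}\|^2}\,(n')^{-6}\ip{\xi^\perp_{t'}}{\xi_t}\,\|\phi_{t'}\|^2=0 .
\]

(c) With $\vartheta=\pi/(2n^2)$ we have
$\xi_{t^+}=\cos\vartheta\,\xi_t+\sin\vartheta\,\xi_t^\perp$. By (a) and \eqref{eq:Psi},
\[
\Big\|X_{t^+}-X_t-\sin\vartheta\,\Big(E_t+\frac{n^6}{\|\phi_t\|^2}\phi_t\Big)\Big\|
\le Cn^{-4}.
\]
The claim follows because $\ip{e}{\phi_t}\ge0$.
\end{proof}

\subsubsection{The random coefficient}

For $t\in\mathcal T$ put
\[
\varepsilon_n=2^{-2n^4+n^{7/2}},\qquad \tau_t=2^{-4(t-3)^4},\qquad
a_t=\frac1{1+\varepsilon_nE_t'},\qquad \pi_t=\frac{\tau_t}{\varepsilon_n^2}.
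\]
Let $a=a_t$ with probability $\pi_t$, and let $a\equiv1$ with the remaining probability.
Denote the corresponding solution operators by $S_t$ and $S_0$. Since $n\ge15$,
\begin{equation}\label{eq:tau}
\tau_{t^+}\le2^{-8n}\tau_t,\qquad 2^{-4(n-1)^4}\le2^{-8n}\tau_t .
\end{equation}

\begin{lemma}\label{lem:coef}
For large $N$, we have $\sum_t\pi_t\le\frac12$, and Theorem~\ref{thm:counter}(a) holds.
Moreover, $\E\|a-1\|_{C^1}\to0$ as $N\to\infty$, and
\begin{equation}\label{eq:two}
\tau_t\ip{e}{E_t}^2\le C\|Ae\|^2\quad\text{for all }e\in U,\qquad
\|AX_t\|^2\le C\,2^{-4n}\tau_t .
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:Ebound} and the definitions,
\[
\|a_t-1\|_{L^\infty}\le2^{-n^4+O(n^{7/2})},\qquad
\|a_t'\|_{L^\infty}\le2^{n^{7/2}+O(n^3)},\qquad
\pi_t=2^{-2n^{7/2}+O(n^3)} .
\]
For $0\le q<2$, the series $\sum_nn^22^{-(2-q)n^{7/2}+O(n^3)}$ converges. This gives the
moment bounds, and its tails for $q=0$ and $q=1$ give the two smallness claims. The
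H\"older bounds follow from
$[a_t]_{C^{0,s}}\le2\|a_t-1\|_{L^\infty}^{1-s}\|a_t'\|_{L^\infty}^s$.

Fix $\chi\in C_c^\infty(D)$ with $\chi(x)=x$ on $(-\frac12,\frac32)$. Then
$a_t(\chi+\varepsilon_nE_t)'=\chi'$ on $D$. So $S_t(-\chi'')=\chi+\varepsilon_nE_t$, while
$S_0(-\chi'')=\chi$. Both operators are self-adjoint, and hence
\[
\varepsilon_n|\ip{e}{E_t}|=|\ip{S_te-S_0e}{\chi''}|\le C(\|S_te\|+\|S_0e\|).
\]
Squaring and multiplying by $\pi_t$ gives the first bound in \eqref{eq:two}.

For the second bound, let $h=2^{-(n-1)^4}$ and $V(x)=\int_{-1}^xX_t$. By
Lemma~\ref{lem:pattern}(b), $V$ vanishes outside the $(n-1)$-cells, has mean zero on each
of them, and satisfies $|V|\le Ch$. For a realization $a$, put $W(x)=\int_{-1}^xV/a$. The
state with right-hand side $X_t$ is
\[
x\mapsto W(2)\,\frac{\int_{-1}^x1/a}{\int_{-1}^21/a}-W(x),
\]
so it is bounded by $2\|W\|_{L^\infty}$.

Suppose that $a\equiv1$, or that $a=a_{t'}$ with $t'\le t$. On each $(n-1)$-cell $Q$ we
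have $\int_QE_{t'}'V=-\int_QE_{t'}X_t=0$. So $V/a$ has mean zero on $Q$, and
$|W|\le Ch^2$. If instead $t'>t$, integration by parts gives
$|W|\le Ch^2+C\varepsilon_{n'}\|E_{t'}\|_{L^\infty}$. By \eqref{eq:Ebound} and
\eqref{eq:tau},
\[
\|AX_t\|^2\le Ch^4+C\sum_{t'>t}(n')^{32}\tau_{t'}\le C\,2^{-4n}\tau_t .\qedhere
\]
\end{proof}

\subsubsection{Failure of strong convergence}

\begin{proof}[Proof of Theorem~\ref{thm:counter}]
Part (a) is contained in Lemma~\ref{lem:coef}. We prove (b).

\emph{Step 1: the target.} Define
\[
u^*=u_{\max}\ \text{ on }Z,\qquad u^*=\tfrac12u_{\max}\ \text{ on }\cC,\qquad
u^*=0\ \text{ on }D\setminus[0,1].
\]
Fix $\chi_0\in C_c^\infty(D)$ with $0\le\chi_0\le1$ and $\chi_0=1$ on $[0,1]$. The operator
\[
T_\omega y:=-(S_\omega y)''=\big(y+a'(S_\omega y)'\big)/a
\]
satisfies $\|T_\omega-I\|\le C\|a-1\|_{C^1}$ on $L^2(D)$. So $\E T_\omega$ is invertible
for large $N$, and we can set
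\[
y_d=(\E T_\omega)^{-1}\big(\E[T_\omega S_\omega u^*]-\beta\chi_0''\big)\in L^2(D).
\]
The functions $\E[S_\omega y_d]$ and $\E[S_\omega^2u^*]+\beta\chi_0$ have the same second
derivative and vanish on $\partial D$. Hence they coincide, that is,
$\nabla f(u^*)=-\beta\chi_0$. Since $\beta\chi_0\in\partial g(u^*)$, the control $u^*$
solves \eqref{eq:ocp}, with $b^*=\beta\chi_0$ and $q^*=0$.

\emph{Step 2: comparison controls.} Put
\[
c_*=u_{\max}/4,\qquad \hat u_t=u^*-c_*X_t,\qquad \hat u=\hat u_N .
\]
For large $N$, Lemma~\ref{lem:pattern}(a) gives $|X_t|\le2$ and
$0\le\hat u_t\le u_{\max}$. As $X_t$ is supported in $[0,1]$, we have
$\mathcal R(\hat u_t)=0$. By \eqref{eq:gap} and \eqref{eq:two},
\begin{equation}\label{eq:cheap}
J(\hat u_t)-J^*\le C\,2^{-4n}\tau_t .
\end{equation}
The cost of passing from $\hat u_t$ to $\hat u_{t^+}$ is the \emph{affine} function
\[
\ell_t(v)=\|v-\hat u_{t^+}\|^2-\|v-\hat u_t\|^2
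=-2c_*\ip{u^*-v}{X_{t^+}-X_t}+c_*^2\big(\|X_{t^+}\|^2-\|X_t\|^2\big).
\]
We have $\|X_t\|^2=|\cC|+O(n^{-4})$. If $u\in U_{ad}$, then $u^*-u\ge0$ on $Z$. So
Lemma~\ref{lem:pattern}(c) and \eqref{eq:two} yield
\begin{equation}\label{eq:switch}
\ell_t(u)\le Cn^{-4}(1+\|u-u^*\|)+C\tau_t^{-1/2}\|A(u-u^*)\|\qquad\text{for all }u\in U_{ad}.
\end{equation}

\emph{Step 3: switching times.} By \eqref{eq:start} and \eqref{eq:apriori},
\begin{equation}\label{eq:bounds}
\E\|v_k-u^*\|^2\le C,\qquad \E\|A(\bar u_k-u^*)\|^2\le C/\Gamma_k .
\end{equation}
Let $K_t$ be the first index with $\Gamma_{K_t}\ge4^n/\tau_t$, and put $K_{N^-}=0$. We have
$\Gamma_1=\gamma\le1/L\le2/\|S_0\|^2$, so $K_t\ge2$ for large $N$. Hence, by
\eqref{eq:tau},
\begin{equation}\label{eq:times}
\Gamma_{K_t}\le3\cdot4^n/\tau_t,\qquad \Gamma_{K_{t^-}}\le2^{-n}\Gamma_{K_t}.
\end{equation}
Applying \eqref{eq:switch} to $\bar u_{K_t}\in U_{ad}$ gives
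\[
\E\,\ell_t(\bar u_{K_t})\le Cn^{-4}+C2^{-n}\le Cn^{-4}.
\]
As $\ell_t$ is affine, the left side is a weighted mean of the numbers $\E\,\ell_t(v_k)$
with $1\le k\le K_t$. These numbers are bounded in absolute value by \eqref{eq:bounds}.
The indices $k\le K_{t^-}$ carry total weight at most $2^{-n}$. So there is a deterministic
index $k_t$ with
\begin{equation}\label{eq:kt}
K_{t^-}<k_t\le K_t,\qquad \E\,\ell_t(v_{k_t})\le Cn^{-4}.
\end{equation}

\emph{Step 4: the iterates follow the comparison controls.} Put $k_{N^-}=0$. Apply
\eqref{eq:comp} with $\hat u_t$ for $k_{t^-}\le k<k_t$, and pass to $\hat u_{t^+}$ at
$k=k_t$. By \eqref{eq:cheap} and \eqref{eq:times}, the steps taken with $\hat u_t$
contribute at most $2\Gamma_{K_t}(J(\hat u_t)-J^*)\le C4^{-n}$, apart from the noise. By
\eqref{eq:kt}, the switch contributes at most $Cn^{-4}$ in expectation. Each $n$ accounts
for $n^2$ values of $t$. Summing, we find for $k_{t^-}\le k\le k_t$ that
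\begin{equation}\label{eq:track}
\E\|v_k-\hat u_t\|^2\le\|u_0-\hat u\|^2+c_0+\cN+C\sum_{m\ge N}m^{-2}
\le\frac{c_*^2}{100}+\frac CN\le\frac{c_*^2}{25}.
\end{equation}
The last inequality holds once $N$ is large. This fixes $N$, independently of the method
and of its parameters.

Now let $K_{t^-}<k\le K_t$, and let $k\to\infty$. Every index $i$ with
$K_{t^{--}}<i\le k$ satisfies \eqref{eq:track} with one of $\hat u_{t^-}$, $\hat u_t$,
$\hat u_{t^+}$. These three controls are within $O(n^{-2})$ of each other. By
\eqref{eq:times}, the weight of the earlier indices in $\bar u_k$ tends to zero. Since
$u_k$ is either $v_k$ or $\bar u_k$, we obtain
\[
\E\|u_k-\hat u_t\|\le c_*/5+o(1).
\]
Using $|X_t|\le2$ and $\|X_t\|^2\to|\cC|\in(0.35,0.36)$, we conclude that for large $k$
\[
2\,\E\|u_k-u^*\|_{L^1(D)}\ge\E\ip{u^*-u_k}{X_t}
\ge c_*\|X_t\|^2-\big(\tfrac{c_*}5+o(1)\big)\|X_t\|\ge\frac{c_*}5 .
\]
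Since $c_*/10=u_{\max}/40$, the proof is complete.
\end{proof}

\begin{corollary}\label{cor:landweber}
There exist a compact injective operator $A$ from $L^2(-1,2)$ into a Hilbert space and
bounded functions $u^\dagger,u_0\ge0$ with the following property. For every
$0<\gamma\le\|A\|^{-2}$, the iteration
\[
u_{k+1}=\max\big\{0,\ u_k-\gamma A^*(Au_k-Au^\dagger)\big\}
\]
converges weakly to $u^\dagger$ and has no subsequence that converges in $L^1$. The same is
true of its FISTA version.
\end{corollary}

\begin{proof}
Take $\beta=0$, $u_{\min}=-\infty$ and $u_{\max}=1$ in Theorem~\ref{thm:counter}. The
operator $A$ is compact because $A^*$ maps $Y$ boundedly into $H_0^1(D)$. Since
$\nabla f(u^*)=0$, we have $\nabla f(u)=A^*A(u-u^*)$. Substitute $u\mapsto1-u$, with
$u^\dagger=1-u^*$ and $u_0=1-\hat u$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For problems with pointwise bounds and an $L^1$ penalty, smoothing of an exact Sobolev
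order can replace strong convexity. Stochastic ADMM, the proximal gradient method and FISTA
then converge in norm, whatever the structure of the solution. For elliptic control under
uncertainty, a finite second moment of the Lipschitz constant of the coefficient is
sufficient. No lower moment and no H\"older bound is sufficient, already in one space
dimension.

Two questions remain open. For one-sided bounds we obtain convergence in $L^p$ only for
$p<2$, because our argument excludes oscillation but not concentration. Also, severely
ill-posed problems, such as control with observation on a remote subdomain, are covered
neither by Assumption~\ref{ass:A} nor by the counterexample.

\end{document}
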